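\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\supp}{supp}

\title{Robustly Strategy-Proof Set-Valued Choice on Single-Dipped Domains without Top-Selection}
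\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the rules that choose a nonempty subset of a finite set of alternatives and are robustly strategy-proof, meaning strategy-proof under every responsive extension of the agents' strict preferences. Neither top-selection nor unanimity is assumed. The result covers the single-dipped domain, the endpoint-peaked domain, and every other domain satisfying a connectedness condition and a richness condition. Such a rule hands out a constant number of seats by fixed assignments, two-alternative committee votes and one-agent greedy choices, and an alternative can hold two seats only if there are just two. On the single-dipped domain, the rule either joins the outcomes of two binary decisions or deletes a generalized median of the dips from each of several disjoint blocks. The voting-by-committees theorem of Basu Mallik, Bhattacharya and Khare follows from the unanimous case. We also determine which of these rules are robustly group-strategy-proof. Under responsive dominance alone, and with enough agents, even a unanimous and efficient strategy-proof rule can have almost every set in its range.
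\end{abstract}

\section{Introduction}\label{sec:intro}

A region has to store its waste at some of several sites along a road. Each resident has a site that she dislikes most, and on either side of it she prefers the more remote sites. If a single site is to be chosen, these \emph{single-dipped} preferences leave little room for design. A strategy-proof rule has at most two possible outcomes, and under unanimity they are the two ends of the road \citep{bbm2012,manjunath2014}. \citet{bbk2026} allow a set of sites to be chosen. Their main theorem assumes \emph{top-selection}, the requirement that only alternatives ranked first by somebody are chosen. It states that, when all peaks are endpoints, the strategy-proof top-selecting rules are those in which each endpoint is admitted by its own committee. Top-selection leaves only three possible outcomes before incentives are considered. The authors close by asking whether strategy-proofness alone can determine both the objects that are voted on and a committee structure over them.

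This paper addresses that question. Sets are compared by responsive extensions of the preferences over alternatives, and strategy-proofness can then be read in two ways. \emph{Dominance} strategy-proofness forbids a misreport that is profitable under all extensions. \emph{Robust} strategy-proofness forbids a misreport that is profitable under at least one, and is the appropriate requirement for a planner who does not know how the agents rank sets. As \citet{bbk2026} observe, the two readings agree for their top-selecting rules. Without top-selection they give opposite answers.

We begin with the negative answer. With enough agents, there is a unanimous and anonymous rule that is efficient and group-strategy-proof under responsive dominance, and whose range misses only $2(m-2)$ of the $2^m-1$ nonempty sets of $m$ alternatives (Proposition~\ref{prop:dominance}).

Our main result gives the positive answer (Theorem~\ref{thm:main}). It applies to \emph{regular} domains, defined in Section~\ref{sec:model}, which include the single-dipped domain, the endpoint-peaked domain and the single-dipped domains on trees. On such a domain, the robustly strategy-proof rules are exactly the \emph{seat rules}. A seat rule distributes a constant number of seats and chooses the alternatives that obtain one. Each seat is fixed in advance, or awarded by a committee vote between two alternatives, or placed by one agent according to a greedy procedure. With three or more seats, these components must satisfy explicit pairwise conditions that keep them from seating the same alternative. No axiom other than robust strategy-proofness is used. The necessity proof uses only the leximax and leximin extensions, and only misreports that exchange two consecutively ranked alternatives.

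The theorem contains the earlier characterization and allows top-selection to be weakened to unanimity in its robust reading (Corollary~\ref{cor:unanimous}). Without unanimity, new rules appear. On the single-dipped domain, a robustly strategy-proof rule either joins the outcomes of two binary decisions, or fixes disjoint blocks of alternatives and deletes from each block a generalized median of the agents' dips (Theorem~\ref{thm:line}). Median rules therefore do have a place on this domain: they decide what is left out. The range can have $3^{m/3}$ elements when $m$ is a multiple of three and there are at least $m/3$ agents, compared with two in the point-valued problem and three under top-selection.

Two further results mark the limits of the theorem. Among the domains that satisfy our connectedness condition, regularity is necessary as well as sufficient for the characterization (Proposition~\ref{prop:maximal}). Group-strategy-proofness, which is automatic under top-selection, is no longer so. A seat rule on a regular domain is robustly group-strategy-proof exactly when two different agents are never pivotal at once on two different pairs of alternatives (Proposition~\ref{prop:gsp}). On the single-dipped domain this becomes an explicit condition on the committees (Corollary~\ref{cor:gspline}).

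\paragraph{Related literature.}
The closest work is \citet{bbk2026}, whose model we use. Voting by committees originates with \citet{bsz1991}, and generalized medians with \citet{moulin1980} and \citet{bgs1993}. Other work on single-dipped preferences with richer outcomes keeps unanimity or efficiency and arrives at the endpoints. This is so for lotteries in \citet{prss2014}, and for several public bads under a fixed lexicographic extension in \citet{ls2019}.

On the unrestricted domain, unanimous strategy-proof correspondences are dictatorial or bi-dictatorial under several ways of ranking sets \citep{feldman1980,bds2001,os2009}, and \citet{kks2026} treat lotteries over sets. The idea that lexicographic extensions already carry the force of much larger families of extensions is due to \citet{os2009}. Corollary~\ref{cor:unanimous} obtains bi-dictatorship on every regular domain with at least three peaks.

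Our method descends from \citet{gibbard1977}, who showed that strategy-proof lotteries on the unrestricted domain are mixtures of one-agent rules and two-alternative rules. Our notion of monotonicity is his pair of conditions ``localized'' and ``non-perverse''. The recent preprint \citet{rows2026} studies Gibbard's theorems without unanimity on restricted domains, including isometric ones. It is the closest work to Lemmas~\ref{lem:separable} and~\ref{lem:decomposition} and Proposition~\ref{prop:maximal}, and we claim no novelty for their analogues for lotteries. The set-valued problem requires in addition control of the size of the outcome, a decomposition into whole seats, and a description of the components that can be combined.

Finally, arguments along paths of adjacent exchanges follow \citet{carroll2012} and \citet{sato2013}. Our greedy rules are the greedy procedure of \citet{edmonds1970}, restricted to a domain. The compatibility condition for two votes is a form of the intersection property of \citet{np2007}. The proofs below are self-contained.

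Section~\ref{sec:model} presents the model and translates set rules into seats. Section~\ref{sec:weak} examines weaker incentive requirements. Section~\ref{sec:main} proves the characterization, Section~\ref{sec:line} specializes it to single-dipped preferences, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

There are agents $N=\{1,\ldots,n\}$, with $n\ge2$, and alternatives $X=\{x_1<\cdots<x_m\}$, with $m\ge3$. A \textbf{preference} $Q$ is a strict linear order on $X$, and $\tau(Q)$ is its peak. The \textbf{upper sets} of $Q$ are the sets consisting of its $t$ best alternatives, for $0\le t\le m$. Their complements are its \textbf{lower sets}. A \textbf{domain} $\cP$ is a nonempty set of preferences, and a \textbf{set rule} is a map $G:\cP^n\to2^X\setminus\{\emptyset\}$.

\begin{definition}[Single-dipped and endpoint-peaked preferences]
A preference is \textbf{single-dipped} if all its lower sets are intervals of $X$. Equivalently, it improves in both directions away from its worst alternative, the \emph{dip}. It is \textbf{endpoint-peaked} if its peak is $x_1$ or $x_m$. The corresponding domains are $\cD\subseteq\cE$.
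\end{definition}

A \textbf{swap of $(a,b)$} is a pair $(Q,Q')$ of preferences in $\cP$ such that $Q$ ranks $a$ immediately above $b$ and $Q'$ results from exchanging the two. A \textbf{direct path} is a sequence of successive swaps in which no two alternatives are exchanged twice. It exchanges exactly the pairs on which its first and last preferences disagree. A pair $\{a,b\}$ is \textbf{contested} if both rankings of it occur in $\cP$.

\begin{definition}[Regular domain]
A domain is \textbf{isometric} if any two of its preferences are joined by a direct path. A \textbf{floor} of $x$ is a preference in the domain that ranks $y$ above $x$ whenever $\{x,y\}$ is contested. A domain is \textbf{regular} if it is isometric and every alternative has a floor.
\end{definition}

On an isometric domain every contested pair has a swap. Any preference in the domain that ranks $x$ last is a floor of $x$.

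\begin{lemma}\label{lem:domains}
Let $\mathcal C$ be a family of subsets of $X$ that is closed under intersection. The set of preferences whose lower sets all belong to $\mathcal C$, if nonempty, is a regular domain. In particular, $\cD$ and $\cE$ are regular.
\end{lemma}

\begin{proof}
Take distinct $Q,Q'$ in this set. Let $U$ consist of the alternatives in their longest common initial list, and let $b$ be the next alternative in $Q'$. The alternative $a$ immediately above $b$ in $Q$ is outside $U$, so $bQ'a$. Exchange $a$ and $b$ in $Q$. The only new lower set is the intersection of the lower set of $Q$ that starts at $a$ with the lower set $X\setminus(U\cup\{b\})$ of $Q'$. It belongs to $\mathcal C$. The new preference is therefore in the domain and disagrees with $Q'$ on one pair fewer. Repetition gives a direct path.

Next fix $x$ and any $Q,Q'$ in the domain. List the alternatives that $Q$ ranks above $x$ in the order of $Q$, and then all others in the order of $Q'$. Each lower set of this preference is the intersection of a lower set of $Q$ with one of $Q'$, so the preference is in the domain. It ranks above $x$ everything that $Q$ or $Q'$ does. Repetition gives a floor of $x$.

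For $\cD$, take the intervals, including $\emptyset$. For $\cE$, take $X$ together with the sets that omit at least one endpoint.
\end{proof}

Taking the connected subsets of a tree gives the single-dipped domain on that tree. Taking all subsets gives the unrestricted domain.

\begin{definition}[Responsive extension]
A \textbf{responsive extension} of $Q$ is a strict linear order $\succ$ on the nonempty subsets of $X$ with two properties.

\smallskip
\noindent\textbf{Responsiveness:} if $a,b\notin A$ and $aQb$, then $A\cup\{a\}\succ A\cup\{b\}$.

\smallskip
\noindent\textbf{G\"ardenfors monotonicity:} for nonempty $A$, we have $A\cup\{z\}\succ A$ if $z$ is better than every element of $A$, and $A\succ A\cup\{z\}$ if $z$ is worse than every element of $A$.

\smallskip
\noindent The set $A$ \textbf{dominates} $B$, written $A\succ^R_QB$, if $A\succ B$ for every responsive extension of $Q$. We write $A\succeq^R_QB$ to allow $A=B$.
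\end{definition}

We use three kinds of responsive extension. \textbf{Leximax} lists each set from best to worst and prefers the list with the better entry at the first difference. If one list is an initial part of the other, the shorter is preferred. \textbf{Leximin} lists each set from worst to best and again prefers the better entry at the first difference. If one list is an initial part of the other, the longer is preferred. An \textbf{average extension} ranks sets by the mean of a utility function representing $Q$ and breaks ties by leximax. Both defining properties are immediate in each case.

\begin{axiom}[Strategy-proofness]
$G$ is \textbf{dominance strategy-proof} if $G(P_i',P_{-i})\succ^R_{P_i}G(P)$ never holds. It is \textbf{robustly strategy-proof} if no agent gains by a misreport under any responsive extension, that is,
\[
G(P)\succeq^R_{P_i}G(P_i',P_{-i})\qquad\text{for all }P,\ i\text{ and }P_i'.
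\]
\end{axiom}

\begin{axiom}[Group-strategy-proofness]
Consider a nonempty coalition $S$ and profiles $P,P'$ that agree outside $S$. The rule $G$ is \textbf{dominance group-strategy-proof} if it is never the case that $G(P')\succ^R_{P_i}G(P)$ for all $i\in S$. It is \textbf{robustly group-strategy-proof} if there is always some $i\in S$ with $G(P)\succeq^R_{P_i}G(P')$.
\end{axiom}

Distinct sets are never indifferent, so allowing some members to gain only weakly would not change this axiom.

\begin{axiom}[Selection and symmetry]
$G$ satisfies \textbf{top-selection} if $G(P)\subseteq\{\tau(P_i):i\in N\}$ for all $P$. It is \textbf{unanimous} if $G(P)=\{x\}$ whenever all peaks equal $x$. It is \textbf{efficient} if no set ever dominates $G(P)$ for all agents. It is \textbf{anonymous} if permuting the reports never changes the outcome.
\end{axiom}

\paragraph{Notation.}
Let $N_{ab}(P)=\{i:aP_ib\}$. Let $Q^1$ be the preference $x_1x_2\cdots x_m$ and $Q^m$ its reverse. The unit vector of $x$ in $\mathbb Z^X$ is $\e_x$, and $\supp\mu=\{x:\mu_x>0\}$. Finally, $K(Q,Q')$ is the set of nonnegative combinations of the vectors $\e_a-\e_b$ with $aQb$ and $bQ'a$.

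\begin{definition}[Seat function]
A \textbf{seat function} with $k$ seats is a map $\varphi:\cP^n\to\mathbb Z_{\ge0}^X$ whose coordinates always sum to $k$. It is \textbf{admissible} if $k\ge1$ and either $k\le2$ or no coordinate ever exceeds one. It is \textbf{monotone} if, for every agent $i$, every $P_{-i}$ and every swap $s=(Q,Q')$ of a pair $(a,b)$,
\begin{equation}\label{eq:monotone}
\varphi(Q,P_{-i})-\varphi(Q',P_{-i})=\delta_i(s,P_{-i})\,(\e_a-\e_b)
\quad\text{with }\delta_i(s,P_{-i})\ge0.
\end{equation}
\end{definition}

On an isometric domain, summing \eqref{eq:monotone} along a direct path gives
\begin{equation}\label{eq:cone}
\varphi(P)-\varphi(P_i',P_{-i})\in K(P_i,P_i').
\end{equation}

\begin{lemma}\label{lem:dominance}
If $\varphi$ is admissible and $\varphi(P)-\varphi(P')\in K(Q,Q')$, then $\supp\varphi(P)\succeq^R_Q\supp\varphi(P')$.
\end{lemma}

\begin{proof}
List the seats at $P$ and at $P'$, with repetitions, from $Q$-best to $Q$-worst, as $a_1,\ldots,a_k$ and $b_1,\ldots,b_k$. Every upper set of $Q$ has at least as many seats at $P$ as at $P'$. Hence $a_t=b_t$ or $a_tQb_t$ for each $t$. Pass through the lists $(a_1,\ldots,a_t,b_{t+1},\ldots,b_k)$ for $t=k,\ldots,0$. A step that changes the list moves one seat from some $a$ to a worse alternative $b$.

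If no coordinate of $\varphi$ exceeds one, none of these lists has a repetition, and each such step worsens the set by responsiveness. Otherwise $k=2$, and the step changes $\{a,c\}$ into $\{b,c\}$, where $c$ holds the other seat. This worsens the set by responsiveness if $c\notin\{a,b\}$, and by G\"ardenfors monotonicity if $c\in\{a,b\}$.
\end{proof}

The next lemma shows that a constant number of seats underlies every robustly strategy-proof rule, even when the size of its outcome varies.

\begin{lemma}[Seats]\label{lem:seats}
For a set rule $G$ on an isometric domain, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $G$ is robustly strategy-proof;
\item no agent gains by a single swap, either under leximax or under leximin;
\item $G=\supp\varphi$ for an admissible monotone seat function $\varphi$.
\end{enumerate}
If $G$ is anonymous, then $\varphi$ can be taken to be anonymous.
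\end{lemma}

\begin{proof}
Clearly (i) implies (ii). By \eqref{eq:cone} and Lemma~\ref{lem:dominance}, (iii) implies (i).

Assume (ii). Let $(Q,Q')$ be a swap of $(a,b)$, and suppose that $A=G(Q,P_{-i})$ differs from $B=G(Q',P_{-i})$. Both lexicographic extensions of $Q$ prefer $A$, and both lexicographic extensions of $Q'$ prefer $B$.

Let $z$ be the best element of the symmetric difference $A\triangle B$, and let $T$ be the one of $A,B$ that omits $z$. Leximax prefers $T$ exactly when $T$ has no element below $z$. If the $Q$-best element of $A\triangle B$ were outside $\{a,b\}$, this test would give the same answer under $Q$ and $Q'$. So that element is $a$ or $b$. For leximin, $z$ is instead the worst element of $A\triangle B$, and $T$ is preferred exactly when it has an element above $z$. So the $Q$-worst element of $A\triangle B$ is also $a$ or $b$. As $a$ and $b$ are consecutive, $A\triangle B\subseteq\{a,b\}$.

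Suppose that $A\triangle B=\{a,b\}$. If one of the two sets omitted both $a$ and $b$, the leximax test would again give the same answer under $Q$ and $Q'$. Hence each set contains one of them, and responsiveness shows that $B$ is obtained from $A$ by replacing $a$ with $b$.

Suppose that $A\triangle B=\{z\}$, and let $z'$ be the other element of $\{a,b\}$. The leximax test changes only if $T$ contains $z'$ and nothing below the pair. The leximin test changes only if $T$ contains nothing above the pair. So $T=\{z'\}$, and G\"ardenfors monotonicity gives
\[
(A,B)=(\{a\},\{a,b\})\qquad\text{or}\qquad(A,B)=(\{a,b\},\{b\}).
\]

A swap therefore preserves the size of the outcome or changes it between one and two. Any two profiles are joined by swaps. Hence either $|G(P)|$ is a constant $k\ge3$, or $|G(P)|\le2$ for all $P$. In the first case let $\varphi(P)$ be the indicator vector of $G(P)$. In the second let $\varphi(P)=\e_x+\e_y$ when $G(P)=\{x,y\}$, allowing $x=y$. The changes just described all satisfy \eqref{eq:monotone}. Since $\varphi(P)$ is determined by $G(P)$, anonymity is inherited.
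\end{proof}

\section{Weaker incentive requirements}\label{sec:weak}

This section explains why the characterization is stated for robust strategy-proofness.

\subsection{Responsive dominance}

Let $\mathcal S$ consist of all nonempty sets except $\{x_1\}$, $\{x_m\}$ and the $2(m-2)$ pairs made of one endpoint and one interior alternative. Thus $|\mathcal S|=2^m-2m+1$.

\begin{proposition}\label{prop:dominance}
Let $\{Q^1,Q^m\}\subseteq\cP\subseteq\cE$. Any $n-1$ members of $\mathcal S$, not necessarily distinct, lie in the range of a single unanimous, anonymous, efficient and dominance group-strategy-proof rule. If $n\ge2^m-2m+2$, there is such a rule with range $\mathcal S\cup\{\{x_1\},\{x_m\}\}$.
\end{proposition}

\begin{proof}
Let $\rhd$ be the leximax extension of $Q^1$. Its best set is $\{x_1\}$ and its worst is $\{x_m\}$. Number the given sets $S_1,\ldots,S_{n-1}$ in weakly decreasing order under $\rhd$, and write $H=\{x_1,x_m\}$. Define
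\[
G(P)=\begin{cases}
\{x\}&\text{if all peaks equal }x,\\
S_j&\text{if $j$ agents report $Q^m$ and $n-j$ report $Q^1$, with }0<j<n,\\
H&\text{otherwise.}
\end{cases}
\]
This rule is unanimous and anonymous. We need three facts.

(a) If $B$ dominates $A$ for $Q^1$, then $B\rhd A$. If $B$ dominates $A$ for $Q^m$, then $A\rhd B$. The second statement holds because the leximin extension of $Q^m$ is the reverse of $\rhd$.

(b) A set that dominates $H$ for $Q\in\cE$ contains $\tau(Q)$ and has at most two elements. Indeed, give the peak utility $1$ and all other alternatives utilities in $(0,\frac14)$. Then $H$ has mean above $\frac12$, while a set that omits the peak or has at least three elements has mean below $\frac12$.

(c) For $Q^1$ and $Q^m$, the set $H$ dominates no member of $\mathcal S$. Give the worst endpoint utility $-1$ and all other alternatives utilities in $(-\frac14,0)$. Then $H$ has mean below $-\frac12$. Every other member of $\mathcal S$ omits that endpoint or has at least three elements, and so has mean above $-\frac12$.

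If all peaks coincide, the outcome is undominated for each agent. At a profile of the third kind, (b) shows that a set dominating $H$ for everyone would equal $H$, which is impossible. Also by (b), the only set in the range that dominates $H$ for an agent is the singleton of her peak. A coalition gaining from that outcome contains no agent with the other peak, and therefore cannot obtain it.

At a profile of the second kind, (a) gives efficiency and shows that all members of a gaining coalition have the same preference. A coalition of $Q^1$-agents can reach only $H$, $\{x_m\}$ and sets $S_{j'}$ with $j'\ge j$. A coalition of $Q^m$-agents can reach only $H$, $\{x_1\}$ and sets $S_{j'}$ with $j'\le j$. By (a) and (c), none of these is a gain.
\end{proof}

\subsection{A fixed extension}

Neither of the two extensions in Lemma~\ref{lem:seats}(ii) can be dropped, even on $\cD$ and under unanimity.

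\begin{example}\label{ex:single}
Both rules below choose the common peak if there is one. At any other profile, let $w$ denote the less preferred endpoint of the agent under consideration.

(a) Choose $X$ when the peaks differ. A misreport can change the outcome only to $\{w\}$, which is worse under leximax.

(b) When the peaks differ, choose $\{x_2\}$ if every agent ranks $x_2$ above her less preferred endpoint, and $\{x_1,x_m\}$ otherwise. An agent can reach only $\{x_2\}$, $\{x_1,x_m\}$ and $\{w\}$. If she ranks $w$ above $x_2$, she obtains $\{x_1,x_m\}$, the best of these under leximin. Otherwise leximin ranks the three sets in the order listed. She then obtains the first, unless another agent blocks it, in which case she obtains the second.

So (a) is strategy-proof under leximax, and (b) under leximin. Both rules sometimes choose an interior alternative. By Corollary~\ref{cor:unanimous} below, neither is robustly strategy-proof.
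\end{example}

\section{Set-valued choice without top-selection}\label{sec:main}

A \textbf{committee} is a nonempty family of nonempty coalitions that is closed under taking supersets. A \textbf{quota committee} has the form $\{C:|C|\ge q\}$ with $1\le q\le n$.

\begin{definition}[Components]
A \textbf{component} is a seat function of one of three kinds.
\begin{enumerate}[label=(\roman*)]
\item A \textbf{fixed seat} is a constant $\e_x$.
\item A \textbf{vote} on a contested pair $\{a,b\}$ is given by a committee $\cW_a$. It gives one seat to $a$ if $N_{ab}(P)\in\cW_a$, and to $b$ otherwise. The committee of $b$ is $\cW_b=\{C:N\setminus C\notin\cW_a\}$.
\item A \textbf{greedy rule} of agent $i$ is given by an integer-valued function $r$ on the upper sets of the preferences in $\cP$, with $r(\emptyset)=0$. It gives $x$ the increment $r(U\cup\{x\})-r(U)$, where $U=\{y:yP_ix\}$. All such increments must be nonnegative. Moreover, for every swap of a pair $(a,b)$, with $U$ the set ranked above the pair,
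\begin{equation}\label{eq:submodular}
r(U\cup\{a\})+r(U\cup\{b\})-r(U)-r(U\cup\{a,b\})\ge0.
\end{equation}
\end{enumerate}
\end{definition}

A greedy rule has $r(X)$ seats. Every component is monotone. For a greedy rule, the number of seats moved by a swap of its agent is the left side of \eqref{eq:submodular}.

Two components are \textbf{compatible} if, for every alternative $x$ that each of them seats at some profile, one of the following holds.
\begin{enumerate}[label=(C\arabic*)]
\item They are votes on $\{x,y\}$ and $\{x,z\}$. No preference in $\cP$ ranks $x$ above both $y$ and $z$, and every coalition in the first committee of $x$ meets every coalition in the second.
\item One is a vote on $\{x,y\}$ and the other is a greedy rule of an agent $i$. The greedy rule seats $x$ only when $yP_ix$, and $i$ belongs to every coalition in the committee of $x$.
\end{enumerate}

\begin{definition}[Seat rule]\label{def:seatrule}
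Take a finite list of components, each having at least one seat, with at most one greedy rule per agent and $k\ge1$ seats in total. If $k\ge3$, require that the components be pairwise compatible and that all increments of the greedy rules be at most one. The \textbf{seat rule} of the list chooses, at each profile, the alternatives that receive a seat.
\end{definition}

\begin{example}
On $\cE$ with $m\ge5$, let $Y$ be the set of interior alternatives. The greedy rule of agent~1 with $r(U)=\min\{2,|U\cap Y|\}$ seats her two best interior alternatives. Adding any vote on $\{x_1,x_m\}$ gives a seat rule with three seats.
\end{example}

\begin{lemma}[Compatibility]\label{lem:compatible}
Two components, other than two greedy rules of the same agent, are compatible if and only if they never seat the same alternative at the same profile.
\end{lemma}

\begin{proof}
Let $x$ be seated by each component at some profile. If one component is a fixed seat, or if they are greedy rules of different agents, then they seat $x$ together at some profile, and neither (C1) nor (C2) applies.

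Consider votes on $\{x,y\}$ and $\{x,z\}$. Under (C1), the coalitions $N_{xy}(P)$ and $N_{xz}(P)$ are disjoint and cannot both win. If some preference ranks $x$ above $y$ and $z$, then $x$ wins both votes when everyone reports it. If the two committees of $x$ contain disjoint coalitions, let the first rank $x$ above $y$ and the second rank $x$ above $z$. Again $x$ wins both.

Consider a vote on $\{x,y\}$ and a greedy rule of $i$. Under (C2), whenever the greedy rule seats $x$ we have $i\notin N_{xy}(P)$, and $x$ loses the vote. If the greedy rule seats $x$ at a preference that ranks $x$ above $y$, both components seat $x$ when everyone reports it. If a coalition without $i$ is in the committee of $x$, let it rank $x$ above $y$, and let $i$ report a preference at which her greedy rule seats $x$. Again both seat $x$.
\end{proof}

\begin{lemma}[Separability]\label{lem:separable}
Let $\varphi$ be a monotone seat function on an isometric domain, and let $s$ be a swap of $(a,b)$. Then $\delta_i(s,P_{-i})$ depends on $P_{-i}$ only through $C=\{j\ne i:aP_jb\}$. Writing it as $\delta_i(s,C)$, the difference $\delta_i(s,C)-\delta_i(s,\emptyset)$ is the same for all swaps $s$ of $(a,b)$.
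\end{lemma}

\begin{proof}
Let $s=(Q,Q')$, let $j\ne i$, and let $s'=(T,T')$ be a swap of $(c,d)$. Fix all other reports and display only those of $i$ and $j$. Computing
\[
\varphi(Q,T)-\varphi(Q',T)-\varphi(Q,T')+\varphi(Q',T')
\]
in two ways gives
\begin{equation}\label{eq:square}
\bigl[\delta_i(s,T)-\delta_i(s,T')\bigr](\e_a-\e_b)
=\bigl[\delta_j(s',Q)-\delta_j(s',Q')\bigr](\e_c-\e_d).
\end{equation}
If $\{c,d\}\ne\{a,b\}$, the two vectors are linearly independent, so both brackets vanish. A direct path between preferences that agree on $\{a,b\}$ uses only such swaps. This proves the first statement.

If $(c,d)=(a,b)$, then \eqref{eq:square} says that, for $C\subseteq N\setminus\{i,j\}$,
\[
\delta_i(s,C\cup\{j\})-\delta_i(s,C)=\delta_j(s',C\cup\{i\})-\delta_j(s',C).
\]
The right side does not involve $s$. Adding the members of a coalition one at a time proves the second statement.
\end{proof}

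\begin{lemma}[Decomposition]\label{lem:decomposition}
On a regular domain, every monotone seat function $\varphi$ is a sum of fixed seats, votes, and one greedy rule $g_i$, possibly zero, for each agent $i$. They can be chosen so that:
\begin{enumerate}[label=(\alph*)]
\item each contested pair has a swap that leaves $g_i$ unchanged, and each $x$ has a floor at which $g_i$ does not seat $x$;
\item if $\varphi$ is anonymous, all committees are quota committees and the $g_i$ are all the same function of the reported preference.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the votes.} Fix a contested pair and an ordering $(a,b)$ of it. For each $i$, choose a swap $s_i=(Q_i,Q_i')$ of $(a,b)$ that minimizes $\delta_i(s,\emptyset)$. By Lemma~\ref{lem:separable}, every swap $s$ of $(a,b)$ satisfies
\begin{equation}\label{eq:split}
\delta_i(s,C)=\delta_i(s_i,C)+\alpha_i(s),
\qquad\alpha_i(s):=\delta_i(s,\emptyset)-\delta_i(s_i,\emptyset)\ge0.
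\end{equation}
Let $P^C$ be the profile at which agent $i$ reports $Q_i$ if $i\in C$ and $Q_i'$ otherwise. Put $v(C)=\varphi_a(P^C)-\varphi_a(P^\emptyset)$. Then $v$ is integer-valued, $v(\emptyset)=0$, and
\[
v(C\cup\{i\})-v(C)=\delta_i(s_i,C)\ge0\qquad(i\notin C).
\]
For $t=1,\ldots,v(N)$, take the vote on $\{a,b\}$ in which the committee of $a$ is $\{C:v(C)\ge t\}$. Together these votes give $v(N_{ab}(P))$ seats to $a$ and the rest to $b$. They therefore move exactly $\delta_i(s_i,C)$ seats at any swap of $(a,b)$ by agent $i$. They do not react to swaps of other pairs.

Do this for each contested pair, and let $\psi$ be $\varphi$ minus the sum of all these votes. By \eqref{eq:split}, for every swap $s=(Q,Q')$ of a pair $(a,b)$,
\begin{equation}\label{eq:psi}
\psi(Q,P_{-i})-\psi(Q',P_{-i})=\alpha_i(s)(\e_a-\e_b),
\end{equation}
where a swap and its reverse are assigned the same value of $\alpha_i$.

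\emph{Step 2: the remainder.} Summing \eqref{eq:psi} along paths shows that the effect on $\psi$ of any change of one report is independent of the other reports. For each $x$ choose a floor, and let $F^x$ be the profile at which everyone reports it. Define vectors $c$ and $g_i(Q)$ by
\[
c_x=\psi_x(F^x),\qquad g_i(Q)_x=\psi_x(Q,F^x_{-i})-\psi_x(F^x).
\]
Changing the reports one at a time, separately for each coordinate, gives
\[
\psi(P)=c+\sum_{i\in N}g_i(P_i).
\]
Also, $g_i(Q)-g_i(Q')=\alpha_i(s)(\e_a-\e_b)$ for every swap $s=(Q,Q')$ of $(a,b)$.

At $F^x$, the alternative $x$ loses every vote in which it takes part. Hence $c_x=\varphi_x(F^x)$ is a nonnegative integer, and $c$ is a sum of fixed seats. Along a direct path from the chosen floor of $x$ to $Q$, every swap that involves $x$ raises it. The $x$-coordinate of $g_i$ starts at zero and never falls along this path. So $g_i(Q)_x$ is also a nonnegative integer.

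\emph{Step 3: the greedy rules.} For an upper set $U$ of $Q\in\cP$, put $r(U)=\sum_{x\in U}g_i(Q)_x$. A direct path between two preferences that both have $U$ as an upper set exchanges only pairs inside $U$ and pairs outside $U$. Neither kind changes the sum, so $r$ is well defined. Its increments are the coordinates of $g_i$, and the left side of \eqref{eq:submodular} equals $\alpha_i(s)\ge0$. Thus $g_i$ is a greedy rule.

Property (a) follows from $\alpha_i(s_i)=0$ and the definition of $g_i$. If $\varphi$ is anonymous, choose the same $s_i$ for all agents. Then $v(C)$ depends only on $|C|$, so the committees are quota committees and $\psi$ is anonymous. The definition of $g_i$ now gives (b).
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
Let $\cP$ be a regular domain, for example $\cD$ or $\cE$. For a set rule $G:\cP^n\to2^X\setminus\{\emptyset\}$, the following are equivalent:
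\begin{enumerate}[label=(\roman*)]
\item $G$ is robustly strategy-proof;
\item no agent gains by a single swap, either under leximax or under leximin;
\item $G$ is a seat rule.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:seats}, each of (i) and (ii) holds exactly when $G=\supp\varphi$ for an admissible monotone $\varphi$. Decompose such a $\varphi$ by Lemma~\ref{lem:decomposition} and discard the greedy rules that are zero. If $k\ge3$, no alternative ever has two seats. Then all increments are at most one, and the components are pairwise compatible by Lemma~\ref{lem:compatible}. So $G$ is a seat rule. Conversely, the sum of the components of a seat rule is monotone, and it is admissible by Lemma~\ref{lem:compatible}.
\end{proof}

A rule is \textbf{voting by committees on $\{a,b\}$} if its outcomes are nonempty subsets of $\{a,b\}$ and there are committees $\mathcal V_a,\mathcal V_b$ such that
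\[
a\in G(P)\iff N_{ab}(P)\in\mathcal V_a,\qquad
b\in G(P)\iff N_{ba}(P)\in\mathcal V_b.
\]
For a contested pair, nonemptiness is the covering condition of \citet{bbk2026}: for every $C$, either $C\in\mathcal V_a$ or $N\setminus C\in\mathcal V_b$.

\begin{corollary}[Unanimous rules]\label{cor:unanimous}
Let $\cP$ be regular.
\begin{enumerate}[label=(\roman*)]
\item If exactly two alternatives $a,b$ occur as peaks, the unanimous robustly strategy-proof rules are the voting-by-committees rules on $\{a,b\}$.
\item If at least three alternatives occur as peaks, they are the rules $G(P)=\{\tau(P_i),\tau(P_j)\}$, where $i$ and $j$ are fixed and may coincide.
\end{enumerate}
\end{corollary}

\begin{proof}
A unanimous seat rule has a singleton outcome, so $k\le2$. When everyone reports $Q$, every component gives all its seats to $\tau(Q)$. Hence there is no fixed seat, each greedy rule gives all its seats to the peak of its agent, and the pair of any vote contains all the peaks. In case (ii) there are thus no votes, and $G$ has the stated form.

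In case (i), a seat for the peak of agent $i$ is the vote on $\{a,b\}$ with committee $\{C:i\in C\}$. So $G$ joins the winners of one or two votes on $\{a,b\}$. Let $\mathcal V_a$ be the union of the committees of $a$ in these votes, and define $\mathcal V_b$ likewise.

Conversely, given $\mathcal V_a$ and $\mathcal V_b$, take one vote in which $a$ has committee $\mathcal V_a$ and another in which $b$ has committee $\mathcal V_b$. By the covering condition, $a$ wins the second only if it wins the first, and $b$ wins the first only if it wins the second. Their seat rule is therefore $G$. The rules in (ii) have the admissible monotone seat function $\e_{\tau(P_i)}+\e_{\tau(P_j)}$. All these rules are unanimous.
\end{proof}

\begin{remark}
Theorem~4.6 of \citet{bbk2026} states that a rule on $\cE^n$ is top-selecting and dominance strategy-proof if and only if it is voting by committees on $\{x_1,x_m\}$. This follows from Corollary~\ref{cor:unanimous}(i). A top-selecting rule is unanimous, and its outcomes lie among $\{x_1\}$, $\{x_1,x_m\}$ and $\{x_m\}$. All responsive extensions of a preference rank these three sets alike, so for such a rule the two notions of strategy-proofness coincide. Voting by committees is top-selecting because the empty coalition never wins.
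\end{remark}

\begin{corollary}[Anonymous rules]\label{cor:anonymous}
Let $\cP$ be regular and $n\ge3$. A set rule is anonymous and robustly strategy-proof if and only if it is a seat rule composed of fixed seats and votes with quota committees.
\end{corollary}

\begin{proof}
Take an anonymous admissible monotone $\varphi$ from Lemma~\ref{lem:seats} and apply Lemma~\ref{lem:decomposition}(b). If the common greedy rule seated $x$ at $Q$, then $x$ would have at least $n\ge3$ seats at $(Q,\ldots,Q)$, contrary to admissibility. So the greedy rules are zero. The converse is immediate from Theorem~\ref{thm:main}.
\end{proof}

Floors entered the proof only to make the remainder in Lemma~\ref{lem:decomposition} nonnegative. On isometric domains they are exactly what is needed.

\begin{proposition}[Maximal class of domains]\label{prop:maximal}
Let $\cP$ be isometric. Every robustly strategy-proof set rule on $\cP^n$ is a seat rule if and only if every alternative has a floor.
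\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose that $x$ has no floor. Among the sets of alternatives that form contested pairs with $x$, choose a minimal set $Y$ that no preference ranks entirely above $x$. Then $|Y|\ge2$. Fix $y\in Y$ and put $Z=Y\setminus\{y\}$. By minimality, some $Q^*\in\cP$ ranks all of $Z$ above $x$. Every preference that does so ranks $x$ above $y$.

Let $g(P_1)$ give one seat to each element of $Z\cup\{x\}$ except the $P_1$-worst. This function is monotone. Let $f$ be the vote on $\{x,y\}$ that $x$ wins whenever at least one agent prefers it. Put
\[
\varphi(P)=g(P_1)+f(P)-\e_x.
\]
If $g$ does not seat $x$, then agent~1 prefers $x$ to $y$, so $f$ seats $x$. Hence all coordinates of $\varphi$ are $0$ or $1$, and $\varphi$ is a monotone seat function with $|Z|$ seats. By Lemma~\ref{lem:seats}, $G=\supp\varphi$ is robustly strategy-proof. Note that $x\notin G(Q^*,\ldots,Q^*)$.

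Suppose that $G$ is a seat rule, and let $\varphi'$ be the sum of its components. If no coordinate of $\varphi'$ ever exceeds one, then $\varphi'=\varphi$. Otherwise $\varphi'$ has two seats and $G$ has a singleton outcome. Then $|Z|=1$ and $\varphi'=2\varphi$.

Take a swap $(Q,Q')$ of $(x,y)$, and let all agents other than $1$ and $2$ report $Q'$. Then
\[
\varphi(Q,Q)-\varphi(Q,Q')-\varphi(Q',Q)+\varphi(Q',Q')=\e_y-\e_x\ne0.
\]
The same expression vanishes for fixed seats, greedy rules and votes on other pairs. So one component of $\varphi'$ is a vote on $\{x,y\}$. That vote seats $x$ at $(Q^*,\ldots,Q^*)$, a contradiction.
\end{proof}

\begin{example}[Floors alone do not suffice]
Let $n=2$, $m=3$ and $\cP=\{x_1x_2x_3,\ x_1x_3x_2,\ x_3x_2x_1\}$. Each alternative is ranked last by some preference, but $\cP$ is not isometric. Choose the common peak if there is one. Otherwise let the agent with peak $x_1$ choose between $x_2$ and $x_3$. She cannot obtain $x_1$, and the other agent can change the outcome only to her own worst alternative. This singleton-valued rule is therefore robustly strategy-proof. It has three outcomes and depends on both agents. A singleton-valued seat rule agrees with each of its components, so it cannot have both properties.
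\end{example}

We turn to coalitions. Agent $i$ is \textbf{pivotal on $\{a,b\}$} at $P$ if there is a swap $(P_i,P_i')$ of $(a,b)$ or of $(b,a)$ with $G(P_i',P_{-i})\ne G(P)$.

\begin{proposition}[Group-strategy-proofness]\label{prop:gsp}
A seat rule on a regular domain is robustly group-strategy-proof if and only if there is no profile at which two different agents are pivotal on two different pairs.
\end{proposition}

\begin{proof}
Let $\varphi$ be the sum of the components, with $k$ seats. By admissibility, $\varphi(P)$ and $G(P)$ determine each other, and the mean of a utility function $u$ over $G(P)$ is $u\cdot\varphi(P)/k$.

\emph{Necessity.} Suppose that, at one profile, $i$ is pivotal on $\{a,b\}$ and $j\ne i$ is pivotal on $\{c,d\}\ne\{a,b\}$. Their two swaps generate four profiles. By Lemma~\ref{lem:separable}, the effect of each swap is independent of the other. Name the alternatives so that $j$ prefers $b$ to $a$ and $i$ prefers $d$ to $c$ at all four profiles. Take as the true profile the one at which $i$ prefers $a$ to $b$ and $j$ prefers $c$ to $d$. If both agents swap, $\varphi$ changes by
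\[
\delta(\e_b-\e_a)+\delta'(\e_d-\e_c),\qquad\delta,\delta'\in\{1,2\}.
\]
Represent the preference of $i$ by a utility function with $u(a)-u(b)=\frac13$ and all other gaps between consecutive alternatives equal to one. Then $u(d)-u(c)\ge1$, so $i$ gains under the corresponding average extension. By symmetry, $j$ gains under an average extension too.

\emph{Sufficiency.} We show that for any distinct profiles $P,P'$ there is an agent $i$ with $P_i\ne P_i'$ and
\begin{equation}\label{eq:loser}
\varphi(P)-\varphi(P')\in K(P_i,P_i').
\end{equation}
Lemma~\ref{lem:dominance} then gives the result. Let $M=\{i:P_i\ne P_i'\}$, and choose a direct path from $P_i$ to $P_i'$ for each $i\in M$. We use induction on the total length of these paths. If $|M|=1$, then \eqref{eq:loser} is \eqref{eq:cone}. So let $|M|\ge2$.

Advancing an agent one step along her path can only shrink her set $K$. If some first step leaves $\varphi(P)$ unchanged, take it and apply the induction hypothesis. Otherwise all members of $M$ are pivotal at $P$ through their first steps. These steps must then all concern one pair $\{a,b\}$.

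Suppose that they all have the same direction, say they are swaps of $(a,b)$. Take one of them. It subtracts from $\varphi$ a positive multiple of $\e_a-\e_b$, which lies in $K(P_i,P_i')$ for every $i\in M$. The agent supplied by the induction hypothesis therefore satisfies \eqref{eq:loser}.

It remains to consider a first step of $i$ that is a swap of $(a,b)$ and a first step of $j$ that is a swap of $(b,a)$. Each of $a$ and $b$ then has a seat and can gain another. So $k=2$ and $\varphi(P)=\e_a+\e_b$. As two agents affect the outcome, there are two components with one seat each. The one that seats $a$ at $P$ is a vote on $\{a,b\}$ or the greedy rule of $i$. The one that seats $b$ is a vote on $\{a,b\}$ or the greedy rule of $j$. If both are votes, then $\varphi(P)-\varphi(P')$ is a multiple of $\e_a-\e_b$, and $i$ or $j$ satisfies \eqref{eq:loser}.

Otherwise we may assume by symmetry that the first component is the greedy rule of $i$. Then $i$ is pivotal on $\{a,b\}$ whenever she reports $P_i$. A greedy rule of $j$ therefore cannot react to a swap of any other pair. So, whichever kind it is, the second component seats $a$ or $b$ at $P'$. Let the first component seat $z$ at $P'$. The first step of $i$ moves this seat from $a$ to $b$, and her remaining steps move it from $b$ to $z$. Thus both $\e_a-\e_z$ and $\e_b-\e_z$ lie in $K(P_i,P_i')$. One of these two vectors is $\varphi(P)-\varphi(P')$.
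\end{proof}

\section{The single-dipped domain}\label{sec:line}

On $\cD$ the greedy rules are not needed, and the compatibility conditions can be solved. For nonempty $B\subseteq X$, let $d_B(Q)$ be the $Q$-worst element of $B$.

\begin{definition}[Median exclusion rule]
Let $B=\{y_1<\cdots<y_p\}$, and let $\cW_1\supseteq\cdots\supseteq\cW_{p-1}$ be committees. Put $C_t(P)=\{i:d_B(P_i)>y_t\}$. The \textbf{generalized median} $\omega_B(P)$ is $y_t$ for the least $t<p$ with $C_t(P)\notin\cW_t$, and is $y_p$ if there is no such $t$. A \textbf{median exclusion rule} has the form
\[
G(P)=X\setminus\{\omega_{B_1}(P),\ldots,\omega_{B_h}(P)\},
\]
where $0\le h<m$ and $B_1,\ldots,B_h$ are disjoint nonempty sets, each with its own committees.
\end{definition}

The blocks $B_1,\ldots,B_h$ need not be intervals and need not cover $X$. If the committees of a block have quotas $q_1\le\cdots\le q_{p-1}$, then $\omega_B(P)$ is the ordinary median of the $n$ points $d_B(P_i)$ and $n-1$ constants in $B$, of which exactly $n-q_t$ exceed $y_t$.

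\begin{example}\label{ex:median}
Let $n=3$ and $m=6$. Take the blocks $\{x_1,x_2,x_3\}$ and $\{x_4,x_5,x_6\}$, with all quotas equal to two. Suppose that the dips are $x_1$, $x_2$ and $x_5$. The agents' worst elements are $x_1,x_2,x_3$ in the first block and $x_4,x_4,x_5$ in the second. The rule deletes $x_2$ and $x_4$ and chooses $\{x_1,x_3,x_5,x_6\}$.
\end{example}

\begin{theorem}[Single-dipped preferences]\label{thm:line}
A set rule $G$ on $\cD^n$ is robustly strategy-proof if and only if at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $G(P)=\{f(P),f'(P)\}$, where each of $f$ and $f'$ is a constant alternative or the winner of a vote;
\item $G$ is a median exclusion rule.
\end{enumerate}
In either case $G$ is a seat rule composed of fixed seats and votes. It is anonymous if and only if all committees can be taken to be quota committees.
\end{theorem}

\begin{proof}
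We first express a generalized median through votes. Given a block $B$ with nested committees, let vote $t$ be on $\{y_t,y_{t+1}\}$, with committee $\cW_t$ for $y_t$. A single-dipped preference ranks $y_t$ above $y_{t+1}$ exactly when its worst element of $B$ exceeds $y_t$. So $y_t$ wins vote $t$ exactly when $C_t(P)\in\cW_t$. Both $C_t(P)$ and $\cW_t$ shrink as $t$ grows. Hence, if $\omega_B(P)=y_\ell$, the votes $t<\ell$ seat $y_t$ and the votes $t\ge\ell$ seat $y_{t+1}$. Together they give one seat to each element of $B$ other than $\omega_B(P)$.

Adding fixed seats for the alternatives outside the blocks shows that a median exclusion rule is a seat rule. The rules in (i) are seat rules with two seats. By Theorem~\ref{thm:main}, all these rules are robustly strategy-proof.

Conversely, let $G$ be robustly strategy-proof. Take $\varphi$ from Lemma~\ref{lem:seats} and decompose it by Lemma~\ref{lem:decomposition}. Consider a swap in $\cD$ of two alternatives $a<b$, and let $L$ be the set ranked below both. The sets $L\cup\{a\}$, $L\cup\{b\}$ and $L\cup\{a,b\}$ are intervals, so the last of them has ends $a$ and $b$. The set $U$ in \eqref{eq:submodular} is therefore determined by the pair, and all swaps of the pair move the same number of seats of $g_i$. By Lemma~\ref{lem:decomposition}(a), this number is zero. So $g_i$ is constant, and the second part of (a) shows that it is zero. Only fixed seats and votes remain. If $k\le2$, we have (i).

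Let $k\ge3$, so that the components are pairwise compatible. An alternative with a fixed seat occurs in no other component. Suppose that $x$ takes part in two votes, against $y$ and against $z$. If $y$ and $z$ were on the same side of $x$, then $Q^1$ or $Q^m$ would rank $x$ above both, contrary to (C1). So each alternative takes part in at most one vote with an opponent on its left, and at most one with an opponent on its right. The votes thus form disjoint chains $y_1<\cdots<y_p$, with one vote on each pair $\{y_t,y_{t+1}\}$.

Let $\cW_t$ be the committee of $y_t$ in vote $t$, and let $C\in\cW_{t+1}$. By (C1), the disjoint coalition $N\setminus C$ is not in the committee of $y_{t+1}$ in vote $t$. That is, $C\in\cW_t$. The committees of each chain are therefore nested. Take the chains as blocks, and add a singleton block for each alternative that occurs in no component. There are $m-k<m$ blocks, and the first paragraph gives (ii).

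The statement on anonymity follows from Lemma~\ref{lem:decomposition}(b).
\end{proof}

\begin{corollary}[Size of the range]\label{cor:range}
Let $\pi(m)$ be the largest product of positive integers with sum $m$. If $m\ge4$, a robustly strategy-proof rule on $\cD^n$ has at most $\pi(m)$ different outcomes. If $n\ge\lceil m/3\rceil$, some such rule has exactly $\pi(m)$. When $m$ is a multiple of three, $\pi(m)=3^{m/3}$.
\end{corollary}

\begin{proof}
A rule of type (i) has at most four outcomes, and $\pi(m)\ge4$ for $m\ge4$. A rule of type (ii) has at most $|B_1|\cdots|B_h|\le\pi(m)$ outcomes. It is elementary that the largest product is attained with all parts equal to three, except for at most one part equal to two or four. This uses at most $\lceil m/3\rceil$ parts. Take blocks of these sizes, and let a different agent delete her worst element from each. Every combination of deletions then occurs.
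\end{proof}

\begin{corollary}[Group-strategy-proof rules]\label{cor:gspline}
A seat rule on $\cD^n$ composed of fixed seats and votes is robustly group-strategy-proof if and only if the following holds for any two votes on different pairs $a<b$ and $c<d$, where $\cW$ is the committee of $a$ in the first and $\cW'$ is the committee of $c$ in the second:
\begin{enumerate}[label=(\roman*)]
\item if $a\le c$ and $b\le d$, then $\cW'\subseteq\cW$;
\item if $a<c<d<b$, then $\cW=\cW'=\{C:i\in C\}$ for some agent $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to exchanging the two votes, the two cases are exhaustive. All votes on one pair respond to a swap in the same direction. By Proposition~\ref{prop:gsp}, we must therefore decide when there is a profile at which one agent can reverse the first vote by a swap and a different agent can reverse the second.

(i) We first note that $bQa$ implies $dQc$ for $Q\in\cD$. Indeed, if $bQa$, the dip lies to the left of $b$, so $Q$ improves from $b$ rightwards. This settles the case $c\ge b$. If $a\le c<b$, then $bQc$ by single-dippedness, and again $dQc$. Thus $N_{cd}(P)\subseteq N_{ab}(P)$ at every profile.

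Suppose that two agents can reverse the two votes. Neither swap affects the other vote, so at one of the four resulting profiles $b$ wins the first vote and $c$ wins the second. At that profile $N_{cd}(P)\in\cW'\setminus\cW$.

Conversely, let $C\in\cW'\setminus\cW$. Choose a minimal member $C'\subseteq C$ of $\cW'$, and a maximal coalition $C''\supseteq C$ outside $\cW$. Take a swap $(Q,Q')$ of $(a,b)$ and a swap $(T,T')$ of $(c,d)$. By the implication above, $Q$ and $Q'$ rank $d$ above $c$, while $T$ and $T'$ rank $a$ above $b$. Let $C'$ report $T$, let $C''\setminus C'$ report $Q$, and let $N\setminus C''$ report $Q'$. Then any member of $N\setminus C''$ can reverse the first vote, and any member of $C'$ the second. These two coalitions are nonempty and disjoint.

(ii) Rank first the alternatives outside $[a,b]$, working inwards, then $a$ and $b$, then the remaining alternatives outside $[c,d]$, working inwards, then $c$ and $d$, and then the rest from left to right. Either order of $a,b$ and either order of $c,d$ gives a single-dipped preference. With these four preferences, the two pairs can be ranked and swapped independently. So the required profile exists exactly when the first vote depends on some agent and the second depends on a different one. Each vote depends on at least one agent. The condition therefore fails exactly when both depend on the same single agent, who then dictates both.
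\end{proof}

For instance, the rule of Example~\ref{ex:median} is robustly group-strategy-proof, and so is every median exclusion rule with one block.

\begin{example}[Why a coalition can gain]
Let $n=2$ and $m=4$. Agent~1 decides a vote on $\{x_2,x_4\}$, and agent~2 decides a vote on $\{x_1,x_3\}$. At $P_1=x_1x_2x_4x_3$ and $P_2=x_4x_3x_1x_2$, the outcome is $\{x_2,x_3\}$. If the agents exchange their reports, it becomes $\{x_1,x_4\}$, which dominates $\{x_2,x_3\}$ for both. A robustly strategy-proof rule on $\cD^n$ can therefore fail even dominance group-strategy-proofness.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

On regular domains, robust strategy-proofness by itself determines the form of a set-valued rule. The outcome is produced by a constant number of seats, and several agents can share a decision only through a committee vote between two alternatives. The three-outcome rules of \citet{bbk2026} arise when there are two seats and both are contested by the two endpoints. On the single-dipped domain, a rule that ever chooses three or more alternatives always chooses the same number, and it finds the omitted ones by generalized medians.

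We have not characterized the rules that are merely dominance strategy-proof, and Proposition~\ref{prop:dominance} shows that their ranges obey no comparable restriction. The rules that are strategy-proof under leximax alone, or under leximin alone, also remain to be described. By Example~\ref{ex:single}, each of these classes is strictly larger than the class of seat rules on the single-dipped domain.

\end{document}
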